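# Learning Exponential Families at Typical Means: Analytic Moments and Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

The log loss of an exponential family is nearly quadratic around its optimum, within a radius set by the analytic standardized moment $\alpha$ of Kakade, Shamir, Sridharan and Tewari. This constant is always finite, but it is unbounded even for a coin. We ask how large it is for *most* problems. In every $p$-dimensional family with a bounded sufficient statistic, the means at which $\alpha>a$ fill at most a $Cp^2/a^2$ fraction of the mean space, with $C$ universal. For a uniformly random mean, maximum likelihood on $n$ samples obeys the classical risk bound except with probability $O(p^2/n)$. Both orders are sharp, the second for every estimator within the family. No moment, eigenvalue or self-concordance condition is assumed.

## 1 Introduction

With enough data, maximum likelihood in a $p$-dimensional exponential family has excess log loss of about $p/2n$, whatever the family and the true parameter. The amount of data that counts as enough is not universal. A coin of bias $10^{-9}$ must be tossed about a billion times before the estimate even exists.

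Finite-sample theory absorbs this "burn-in" into problem-dependent constants. Kakade, Shamir, Sridharan and Tewari [9] isolated one such constant, the analytic standardized moment (or cumulant) $\alpha$ at the optimal parameter. They proved that it is always finite, and that the loss is comparable to a quadratic within Fisher distance $1/(4\alpha)$ of the optimum. They also bounded it in several examples. For a general Ising model, log-linear model or random graph model, however, finiteness does not say whether the burn-in is polynomial in $p$, exponential, or worse.

The coin rules out a worst-case bound, but few coins are that biased. This suggests a question. *Can an exponential family have a long burn-in at most of its means, or are the hard instances rare in every family?* We show that they are rare whenever the sufficient statistic is bounded, and we determine how rare.

**Contributions and Related Work.** Our first result is a tail bound for $\alpha$. If the mean is uniform on the mean space, then $\Pr(\alpha>a)\le Cp^2/a^2$. The base measure, the number of outcomes and the size of the statistic play no role. The multinomial attains the bound, so up to constants it is the worst of all bounded families. A smoothed version holds for small random perturbations of an adversarial mean.

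Our second result concerns the sample size. Requiring the estimation error $\sqrt{p/n}$ to fit inside the radius $1/\alpha$ would give a burn-in of order $p^3$. We show that $p^2$ suffices, with the asymptotically correct leading constant in the risk. In some families no estimator of the parameter does better. With an extra factor $\log n$, maximum likelihood is also asymptotically normal.

The closest earlier result is Portnoy's [14], which gives asymptotic normality when $p^2/n\to0$ under moment bounds on a neighborhood of the truth. Later finite-sample analyses [17, 13, 10] express their thresholds through tail, smoothness or self-concordance constants. These can be controlled for particular classes, such as log-concave base measures [2, 10] and logistic regression with regular designs [3]. For logistic regression, [4] bounds the likelihood ratio without regularity conditions, but does not address estimation error. We recover Portnoy's scaling, up to the logarithm, at most means of *every* bounded family. We know of no earlier bound on the distribution of $\alpha$, or of the burn-in, in this generality.

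The question follows the average-case and smoothed analysis of numerical problems [6, 16]. Averaging over tilts through the gradient of the log-partition function is an idea used by Klartag [11]. The integral inequality in Lemma 3.4(c) is of the kind by which Gromov [8] relates Hessians to mixed volumes. The norm we fit is a scatter functional in the sense of Maronna [12], and the geodesic convexity of such objectives is known [7]. The new step is a choice of objective whose excess curvature measures the contribution of rare outcomes to the variance.

## 2 The Setting

Let $\mu$ be a finite measure on $\mathbb R^p$ whose support is compact and lies in no affine hyperplane. The family is
$$P_\theta(dt)=\exp\{\langle\theta,t\rangle-\log Z(\theta)\}\,\mu(dt),\qquad\theta\in\mathbb R^p .$$
Every minimal family on a finite sample space has this form. The *mean space* $K$ is the convex hull of the support. The mean map $\nabla\log Z$ is a diffeomorphism from $\mathbb R^p$ onto the interior of $K$ [1]. Its Jacobian is the Fisher information $\mathcal F(\theta)=\mathrm{Cov}_\theta(t)$.

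For a data distribution $D$ with mean $m\in\operatorname{int}K$, the log loss is $\mathcal L(\theta)=\log Z(\theta)-\langle\theta,m\rangle$, up to a constant. Its minimizer $\theta^\star$ is the parameter with mean $m$, and
$$\mathcal L(\theta)-\mathcal L(\theta^\star)=\mathrm{KL}(P_{\theta^\star}\|P_\theta).$$
Write $\mathcal F^\star=\mathcal F(\theta^\star)$ and $\|v\|^2_{\mathcal F^\star}=v^\top\mathcal F^\star v$. Expectation over $t\sim P_{\theta^\star}$ is denoted $\mathbb E_\star$.

**The random mean.** Fix $\rho\in(0,1]$ and a convex body $B\subseteq K$ that contains a translate of $\rho K$. Throughout, *$m$ is uniform on $B$*, and $\mathbb E_B$ averages over $m$. The average case is $B=K$ and $\rho=1$. In the smoothed case an adversary picks $m_0\in K$, and $B=(1-\rho)m_0+\rho K$.

Our results are statements about most means in this sense. They do not cover exactly sparse parameters, which form a null set.

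We put $d=p+1$ and $x=(1,t)\in\mathbb R^d$. The letters $C,c$ denote positive universal constants, and $C_\gamma$ depends only on $\gamma$. Proofs are deferred to the appendix.

## 3 Typical Strong Convexity of Exponential Families

### 3.1 The Distribution of the Analytic Moment

The following definition is taken from [9].

**Definition 3.1.** A number $\alpha$ is an *analytic standardized moment* at $\theta^\star$ if every $z=\langle v,t-m\rangle$ with $\mathbb E_\star z^2=1$ satisfies
$$|\mathbb E_\star z^k|\le\tfrac12\,k!\,\alpha^{k-2}\qquad\text{for all }k\ge3 .$$
It is an *analytic standardized cumulant* if the same bound holds for the cumulants $c_k(z)$. We let $\alpha^\star$ be the least number that is both.

We also study the *leverage* of an outcome,
$$\ell(t)=1+(t-m)^\top(\mathcal F^\star)^{-1}(t-m).$$
It satisfies $\mathbb E_\star\ell=d$.

**Theorem 3.2.** (Typical Analytic Moment) *For all $a>0$ and $L>0$,*
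$$\Pr(\alpha^\star>a)\le\frac{Cp^2}{\rho\,a^2},\tag{1}$$
$$\mathbb E_B\,\mathbb E_\star\big[\ell\,\mathbf 1\{\ell>L\}\big]\le\frac{Cp^2}{\rho\,L}.\tag{2}$$

The first bound controls all directions and all orders at once. The second says that outcomes of leverage much larger than $p^2/\rho$ typically carry almost none of the variance in any direction.

Theorem 3.4 of [9] states that $\mathcal L(\theta)-\mathcal L(\theta^\star)\le1/(65\alpha^{\star2})$ implies
$$\tfrac14\|\theta-\theta^\star\|_{\mathcal F^\star}^2\le\mathcal L(\theta)-\mathcal L(\theta^\star)\le\tfrac34\|\theta-\theta^\star\|_{\mathcal F^\star}^2 .\tag{3}$$
Combining this with (1) gives a threshold that does not depend on the family.

**Corollary 3.3.** *For all but a $\delta$ fraction of the means in $B$, inequality (3) holds for every $\theta$ with $\mathcal L(\theta)-\mathcal L(\theta^\star)\le c\rho\delta/p^2$.*

Only the mean of $D$ matters here, so the model may be misspecified.

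### 3.2 Examples

**Multinomial distributions.** Let $\mu$ be supported on $0,e_1,\dots,e_p$, and let $B=\rho K$. Then
$$\Pr\big(\min_i m_i>s\big)=(1-ps/\rho)_+^p\le e^{-p^2s/\rho}.\tag{4}$$
The skewness of $t_i$ is $(1-2m_i)/\sqrt{m_i(1-m_i)}$. For $a\ge1$, it exceeds $3a$ when $m_i\le1/(36a^2)$. Since skewness is at most $3\alpha^\star$,
$$\Pr(\alpha^\star>a)\ge1-\exp\Big(-\frac{p^2}{36\rho a^2}\Big).$$
Thus (1) is sharp in $p$, $\rho$ and $a\ge1$ simultaneously.

**Graphical models.** For an Ising model with external fields, $p$ is the number of vertices plus the number of edges, and $K$ is the marginal polytope. On 99% of this polytope, $\alpha^\star=O(p)$. There is no restriction on degrees or temperature. The same bound holds for higher-order Markov random fields and exponential random graph models.

**Small Fisher information.** Let $t$ be the average of $k$ tosses of a coin. Then $K=[0,1]$, while $\mathcal F\le1/(4k)$ everywhere. So Theorem 3.2 cannot be obtained by showing that the Fisher information is usually large relative to the range of $t$.

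**The role of the hypotheses.** A gamma family of fixed shape $k$ has skewness $2/\sqrt k$ at every parameter. Letting $k\to0$ shows that boundedness cannot simply be dropped. The choice of measure also matters. For a coin with $\theta^\star$ uniform on $[-R,R]$, the typical $\alpha^\star$ is exponential in $R$.

### 3.3 A Norm Fitted to the Tails

To prove Theorem 3.2, we compare $\log Z$ with a second convex function that gives rare outcomes extra weight. For $\varepsilon>0$ and positive definite $A\in\mathbb R^{d\times d}$, set
$$\Phi(\theta,A)=\log\int e^{\langle\theta,t\rangle}\cosh\sqrt{x^\top Ax}\;\mu(dt)-\frac\varepsilon2\log\det A,\qquad\Psi(\theta)=\min_A\Phi(\theta,A).$$
The curvature of $\Psi$ is governed by the weight
$$w(r)=\frac{r+\sinh r\cosh r}{\sinh r+r\cosh r}=1+\frac{(\sinh r-r)(\cosh r-1)}{\sinh r+r\cosh r}.$$
These two expressions, with $\sinh r\le r\cosh r$, show that for $r>0$,
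$$\max\Big\{1,\frac{\sinh r}{2r}\Big\}\le w(r)\le\cosh r,\qquad\text{and}\qquad\inf_{r\ge1}w(r)>1 .\tag{5}$$

**Lemma 3.4.** (Fitted Norm) *The minimizer $A=A(\theta)$ exists, is unique, and is smooth in $\theta$. At $\theta=\theta^\star$, put*
$$r=\sqrt{x^\top Ax},\qquad\zeta=\mathbb E_\star\cosh r,\qquad\tau=\operatorname{tr}\big((\mathcal F^\star)^{-1}\nabla^2\Psi\big).$$
*Then:*

*(a)* $\mathbb E_\star\big[\frac{\sinh r}{r}xx^\top\big]=\varepsilon\zeta A^{-1}$. *Moreover* $1-1/\zeta\le\varepsilon d/2$ *and* $\log\zeta\le\varepsilon d$.

*(b) For all $v$,* $\;v^\top\nabla^2\Psi\,v\ge\zeta^{-1}\min_{b\in\mathbb R}\mathbb E_\star\big[(\langle v,t\rangle-b)^2w(r)\big]$.

*(c)* $\mathbb E_B\,\tau\le p+p\,(1/\rho-1)\min\{1,\varepsilon d/2\}$.

When $B=K$, part (c) says that $\Psi$ is on average no more curved than $\log Z$. The reason is that $\nabla\Psi$ also takes values in $K$. For small $\varepsilon$, part (b) says that $\Psi$ is nowhere much less curved, and that it is noticeably more curved wherever rare outcomes carry variance. Such means must therefore have small volume.

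## 4 Burn-In

We now take the model to be well specified. Given $m$, the samples $t^{(1)},\dots,t^{(n)}$ are drawn independently from $P_{\theta^\star}$, and $\bar t$ is their average. Probabilities refer to both $m$ and the sample.

The maximum likelihood estimate $\hat\theta$ exists exactly when $\bar t\in\operatorname{int}K$, and it is then the parameter with mean $\bar t$. Classically, its excess loss is asymptotic to $\chi^2/2n$, where
$$\chi^2=n\,(\bar t-m)^\top(\mathcal F^\star)^{-1}(\bar t-m),\qquad\mathbb E[\chi^2\mid m]=p .$$

### 4.1 Risk and Linearization

**Theorem 4.1.** (Risk) *Let $\gamma\in(0,1]$. With probability at least $1-C_\gamma p^2/(\rho n)$, the estimate $\hat\theta$ exists and*
$$\mathcal L(\hat\theta)-\mathcal L(\theta^\star)\le\frac{(1+\gamma)\chi^2+\gamma}{2n}.$$

For $\rho=1$ and $p^2\ll n\ll p^3$, an excess loss of $p/n$ is too large for Corollary 3.3 to apply. The proof instead uses (2) to show that $\bar t$ is the mean of a distribution whose density relative to $P_{\theta^\star}$ is uniformly close to one. The same construction controls the parameter itself.

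**Theorem 4.2.** (Linearization) *Let $\gamma\in(0,1]$ and $n\ge2$. With probability at least $1-C_\gamma p^2\log n/(\rho n)$, the estimate $\hat\theta$ exists and*
$$\big\|\hat\theta-\theta^\star-(\mathcal F^\star)^{-1}(\bar t-m)\big\|_{\mathcal F^\star}\le\frac{\gamma}{\sqrt n}.$$

**Corollary 4.3.** *Let the family, $p$, $B$ and $\rho$ vary arbitrarily with $n$.*

1. *If $p\to\infty$ and $p^2/(\rho n)\to0$, then $\mathcal L(\hat\theta)-\mathcal L(\theta^\star)\le(1+o_P(1))\,p/2n$.*
2. *If $p^2\log n/(\rho n)\to0$, then for any nonrandom nonzero vectors $v=v_n$,*
$$\frac{\sqrt n\,\langle v,\hat\theta-\theta^\star\rangle}{\sqrt{v^\top(\mathcal F^\star)^{-1}v}}\ \Rightarrow\ N(0,1).$$

### 4.2 A Matching Lower Bound

For the multinomial with $B=K$, all vectors of counts are equally likely. The estimate exists only if every count is positive, which has probability
$$\binom{n-1}{p}\Big/\binom{n+p}{p}\le e^{-p(p+1)/n}.$$
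So maximum likelihood needs order $p^2$ samples. Smoothing the counts repairs this example, but in other families no choice of estimator helps.

**Theorem 4.4.** (Lower Bound) *For all $p,n\ge1$, $\rho\in(0,1]$ and $R>0$, there is a $p$-dimensional family on $2p+1$ points, with $B=\rho K$, in which every estimator $\tilde\theta\in\mathbb R^p$ satisfies*
$$\Pr\big(\mathcal L(\tilde\theta)-\mathcal L(\theta^\star)>R\big)\ge\frac18\Big(1-e^{-p^2/(4\rho n)}\Big).$$

For fixed $\gamma$, the failure probability in Theorem 4.1 is therefore optimal up to a constant, and the typical burn-in of the worst family has order exactly $p^2/\rho$. We do not prove that the logarithm in Theorem 4.2 is necessary.

## References

[1] L. D. Brown. *Fundamentals of Statistical Exponential Families.* IMS, 1986.

[2] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

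[3] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint, 2024.

[4] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

[6] J. Demmel. The probability that a numerical analysis problem is difficult. *Math. Comp.*, 50, 1988.

[7] L. Dümbgen and D. E. Tyler. Geodesic convexity and regularized scatter estimators. arXiv preprint, 2016.

[8] M. Gromov. Convex sets and Kähler manifolds. In *Advances in Differential Geometry and Topology*, 1990.

[9] S. M. Kakade, O. Shamir, K. Sridharan, and A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. arXiv preprint, 2009; *AISTATS*, 2010.

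[10] A. Katsevich. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899, 2023.

[11] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16, 2006.

[12] R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

[13] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.*, 15, 2021.

[14] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 16, 1988.

[15] L. Saulis and V. A. Statulevičius. *Limit Theorems for Large Deviations.* Kluwer, 1991.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51, 2004.

[17] V. Spokoiny. Parametric estimation. Finite sample theory. *Ann. Statist.*, 40, 2012.

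## 5 Appendix

### 5.1 Proofs for Section 3

#### 5.1.1 Proof of Lemma 3.4

*Existence.* If $A$ has top eigenvalue $\lambda_{\max}$, Jensen's inequality gives
$$\log\mathbb E_\theta\cosh\sqrt{x^\top Ax}\ge\sqrt{\lambda_{\max}}\,\min_{|u|=1}\mathbb E_\theta|\langle u,x\rangle|-\log2 .$$
The minimum is positive because $\mu$ is not carried by a hyperplane. Also $\log\det A\le(d-1)\log\lambda_{\max}+\log\lambda_{\min}$. So the sublevel sets of $\Phi(\theta,\cdot)$ are compact subsets of the positive definite cone, and a minimizer exists.

*Uniqueness and smoothness.* Take any $A=U^\top U$, a symmetric matrix $G$, and $v\in\mathbb R^p$. Define
$$\varphi(s)=\Phi(\theta+sv,\;U^\top e^{sG}U),\qquad\sigma(s)=\tfrac12\log\big(x^\top U^\top e^{sG}Ux\big).$$
At $s=0$, with $r=|Ux|>0$,
$$\sigma'=\frac{\langle Ux,GUx\rangle}{2r^2},\qquad\sigma''=\frac{|GUx|^2}{2r^2}-2\sigma'^2\ge0 .$$
The function $q(\sigma)=\log\cosh e^\sigma$ has derivatives
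$$q'=r\tanh r>0,\qquad q''=r\tanh r+r^2/\cosh^2r>0 .$$
Let $Q$ be the probability measure with density proportional to $\cosh r$ relative to $P_\theta$. The determinant term in $\varphi$ is linear in $s$, so
$$\varphi''(0)=\mathrm{Var}_Q\big(\langle v,t\rangle+q'\sigma'\big)+\mathbb E_Q\big[q''\sigma'^2+q'\sigma''\big].\tag{6}$$
The last expectation vanishes only if $GUx=0$ almost surely, which forces $G=0$.

Thus $\Phi(\theta,\cdot)$ is strictly convex along every nonconstant curve $U^\top e^{sG}U$. Any two positive definite matrices lie on such a curve, so the minimizer is the only critical point. By (6), the Hessian in $A$ is positive definite there. The implicit function theorem gives smoothness.

*Part (a).* At the minimizer, $\varphi'(0)=0$ for $v=0$ and every $G$. This reads
$$\mathbb E_Q\Big[\frac{\tanh r}{r}\,Uxx^\top U^\top\Big]=\varepsilon I,$$
which is the stated identity. Its trace gives $\mathbb E_\star[r\sinh r]=\varepsilon d\,\zeta$. Since $\cosh r-1\le\frac12r\sinh r$, we get $\zeta-1\le\varepsilon d\,\zeta/2$. Finally, $\mathrm{KL}(Q\|P_{\theta^\star})\ge0$ gives
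$$\log\zeta\le\mathbb E_Q\log\cosh r\le\mathbb E_Q[r\tanh r]=\varepsilon d .$$

*Part (b).* Choose $G$ so that $U^\top e^{sG}U$ agrees with $A(\theta^\star+sv)$ to first order. Since $\partial_A\Phi=0$ at the minimizer, $v^\top\nabla^2\Psi\,v=\varphi''(0)$.

Put $b=\mathbb E_Q[\langle v,t\rangle+q'\sigma']$ and $z=\langle v,t\rangle-b$. Drop the term $q'\sigma''\ge0$ from (6), and minimize pointwise over $\sigma'$:
$$\varphi''(0)\ge\mathbb E_Q\big[(z+q'\sigma')^2+q''\sigma'^2\big]\ge\mathbb E_Q\Big[z^2\frac{q''}{q''+q'^2}\Big].$$
Here $q''+q'^2=r\tanh r+r^2$, so $\cosh r\cdot q''/(q''+q'^2)=w(r)$. This proves (b), and in particular $\tau\ge0$.

*Part (c).* On the interior of $K$, define the vector field $\xi(m)=\nabla\Psi(\theta^\star)-m$. The Jacobian of $m\mapsto\theta^\star$ is $(\mathcal F^\star)^{-1}$, so $\operatorname{div}\xi=\tau-p$. Since $\nabla\Psi=\mathbb E_Qt$,
$$\xi(m)=(1-1/\zeta)(m'-m),\qquad m'=\frac{\mathbb E_\star[(\cosh r-1)\,t]}{\zeta-1}\in K .$$

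Suppose first that $B\subset\operatorname{int}K$, and let $b_0+\rho K\subseteq B$. Take $m\in\partial B$ with outer normal $\nu$. Every $y\in K$ satisfies $\langle b_0+\rho y-m,\nu\rangle\le0$, that is,
$$\langle y-m,\nu\rangle\le\big\langle(m-b_0)/\rho-m,\ \nu\big\rangle .$$
Taking $y=m$ shows that the right side is nonnegative. Now take $y=m'$, and note that $1-1/\zeta\le\eta:=\min\{1,\varepsilon d/2\}$. Two applications of the divergence theorem give
$$\int_B(\tau-p)=\int_{\partial B}\langle\xi,\nu\rangle\le\eta\int_{\partial B}\big\langle(m-b_0)/\rho-m,\nu\big\rangle=\eta\,p\,(1/\rho-1)\operatorname{vol}(B).$$

For general $B$, shrink it about an interior point by a factor $s<1$. The shrunken body lies in $\operatorname{int}K$ and contains a translate of $s\rho K$. Let $s\uparrow1$ and use monotone convergence. ∎

#### 5.1.2 Proof of Theorem 3.2

When $m$ is fixed we work in *standard coordinates*, replacing $t$ by $(\mathcal F^\star)^{-1/2}(t-m)$. Then $\mathbb E_\star xx^\top=I$, the leverage is $\ell=|x|^2$, and the Fisher norm is Euclidean. Parts (a) and (b) of Lemma 3.4 keep their form, with $A$ and $\nabla^2\Psi$ replaced by congruent matrices. The quantities $r$, $\zeta$ and $\tau$ are unchanged.

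In these coordinates define
$$N=\mathbb E_\star\big[(w(r)-1)\,xx^\top\big]\succeq0,\qquad\Delta=\operatorname{tr}N=\mathbb E_\star\big[(w(r)-1)\,\ell\big].$$

**Lemma 5.1.** (Excess Curvature) *If $\varepsilon\le1/d$, then $\mathbb E_B\Delta\le3\varepsilon pd/\rho$.*

*Proof.* Split $N$ into blocks $N_{00},N_{01},N_{11}$ according to $x=(1,t)$. Positive semidefiniteness gives $(N_{01}v)^2\le N_{00}\,v^\top N_{11}v$. By (5), $1+N_{00}=\mathbb E_\star w(r)\le\zeta$. Therefore
$$\min_b\mathbb E_\star\big[(\langle v,t\rangle-b)^2w(r)\big]=|v|^2+v^\top N_{11}v-\frac{(N_{01}v)^2}{1+N_{00}}\ge|v|^2+\frac{v^\top N_{11}v}{\zeta}.$$
Summing Lemma 3.4(b) over an orthonormal basis gives $\zeta\tau\ge p+\operatorname{tr}N_{11}/\zeta$. Hence
$$\Delta\le\zeta^2\tau-\zeta p+\zeta-1\le\zeta^2\tau-p .$$
With $\eta=\varepsilon d/2\le1/2$, part (a) gives $\zeta\le1/(1-\eta)$. Part (c) then yields
$$\mathbb E_B\Delta\le p\Big(\frac{\eta}{1-\eta}+\frac{\eta}{\rho(1-\eta)^2}\Big)\le\frac{6p\eta}{\rho}.\qquad∎$$

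**Lemma 5.2.** *Let $u\in\mathbb R^d$ be a unit vector with $u^\top Nu\le1$, and let $z=\langle u,x\rangle$. Then $\mathbb E_\star[z^2\sinh r/r]\le4$, and $|z|\le2r/\sqrt\varepsilon$ for every $t$.*

*Proof.* By (5), the expectation is at most $2\,\mathbb E_\star[z^2w(r)]=2(1+u^\top Nu)\le4$. By Lemma 3.4(a), it equals $\varepsilon\zeta\,u^\top A^{-1}u$, and $\zeta\ge1$. Cauchy–Schwarz gives $z^2\le r^2\,u^\top A^{-1}u\le4r^2/\varepsilon$. ∎

*Proof of (1).* Suppose $\Delta\le1$, so that Lemma 5.2 applies to every unit vector. For $k\ge3$ we have $r^{k-1}\le(k-1)!\sinh r$. This follows from the power series of $\sinh$ and $\cosh$, together with $\cosh r-1\le\sinh r$. Thus every standardized $z$ satisfies
$$\mathbb E_\star|z|^k\le\Big(\frac2{\sqrt\varepsilon}\Big)^{k-2}\mathbb E_\star[z^2r^{k-2}]\le4\,(k-1)!\Big(\frac2{\sqrt\varepsilon}\Big)^{k-2}\le\frac{k!}2\Big(\frac6{\sqrt\varepsilon}\Big)^{k-2}.$$
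So $\alpha=6/\sqrt\varepsilon$ is an analytic standardized moment.

The passage to cumulants is classical [15], and we include it for completeness. The fourth moment shows that $12\alpha^2\ge1$. For complex $s$ with $|s|\le s_0=1/(4\alpha)$,
$$|\mathbb E_\star e^{sz}-1|\le\frac{s_0^2}2\sum_{j\ge0}4^{-j}=\frac23s_0^2\le\frac12 .$$
The cumulant generating function is therefore analytic on this disc and bounded by $\frac43s_0^2$. Cauchy's estimate gives
$$|c_k(z)|\le\tfrac43k!\,(4\alpha)^{k-2}\le\tfrac12k!\,(11\alpha)^{k-2}.$$

Hence $\Delta\le1$ implies $\alpha^\star\le66/\sqrt\varepsilon$. Take $\varepsilon=(66/a)^2$. If $\varepsilon\le1/d$, Markov's inequality and Lemma 5.1 give $\Pr(\alpha^\star>a)\le3\varepsilon pd/\rho$. If $\varepsilon>1/d$, this bound exceeds one and holds trivially. ∎

*Proof of (2).* For $L<8d$, the claim follows from $\mathbb E_\star\ell=d$. Otherwise take $\varepsilon=8/L$. Let $\Pi$ project onto the eigenvectors of $N$ with eigenvalue greater than one. Then
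$$\mathbb E_\star|\Pi x|^2=\operatorname{rank}\Pi\le\Delta .$$
Lemma 5.2 applies to every unit vector in the kernel of $\Pi$, so $|x-\Pi x|^2\le4r^2/\varepsilon=Lr^2/2$. If $\ell>L$ and $r\le1$, it follows that $\ell\le2|\Pi x|^2$. By the last part of (5),
$$\mathbb E_\star\big[\ell\,\mathbf 1\{\ell>L\}\big]\le2\Delta+\mathbb E_\star\big[\ell\,\mathbf 1\{r>1\}\big]\le C\Delta .$$
Averaging with Lemma 5.1 finishes the proof. ∎

### 5.2 Proofs for Section 4

We keep standard coordinates until Section 5.2.4. Define the random linear function $S(t)=\langle\bar t,t\rangle$. The expectation $\mathbb E_\star$ acts on $t$ with the sample held fixed, so $\mathbb E_\star S=0$ and $\mathbb E_\star S^2=\chi^2/n$.

The signed measure $(1+S)P_{\theta^\star}$ has mass one and mean $\bar t$. The next lemma replaces it by a probability measure with the same mean.

**Lemma 5.3.** (Reweighting) *Let $\lambda\in(0,1/2]$. With probability at least $1-Cp^2/(\lambda^6\rho n)$,*
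$$\alpha^\star\le\sqrt n,\qquad M:=\mathbb E_\star\big[xx^\top\mathbf 1\{\ell\le n\}\big]\succeq\tfrac12I,\qquad V:=\mathbb E_\star\big[S^2\mathbf 1\{|S|>\lambda/2\}\big]\le\frac{\lambda^2}{16n}.\tag{7}$$
*On this event $\hat\theta$ exists, and there is a function $f(t)$ with*
$$|f|\le\lambda,\qquad\mathbb E_\star[(f-S)\,x]=0,\qquad\mathbb E_\star(f-S)^2\le\lambda^2/n .$$

*Proof.* We have $I-M\succeq0$ and $\operatorname{tr}(I-M)=\mathbb E_\star[\ell\,\mathbf 1\{\ell>n\}]$. By Theorem 3.2 and Markov's inequality, the first two conditions fail with probability at most $Cp^2/(\rho n)$.

Fix $m$ with $\alpha^\star\le\sqrt n$, and fix $t$. Then $S(t)=\frac{|t|}n\sum_iz_i$, where the $z_i$ are independent copies of a standardized $z$. Definition 3.1 gives $|\mathbb Ez^3|\le3\sqrt n$, $\mathbb Ez^4\le12n$ and $\mathbb Ez^6\le360n^2$. Hence
$$\mathbb E\Big(\sum z_i\Big)^4\le n\,\mathbb Ez^4+3n^2\le15n^2,$$
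$$\mathbb E\Big(\sum z_i\Big)^6\le n\,\mathbb Ez^6+n^2\big(15\,\mathbb Ez^4+10(\mathbb Ez^3)^2\big)+15n^3\le645n^3 .$$
Writing $y=\ell(t)/n$, the moments over the sample satisfy
$$\mathbb ES(t)^2\le y,\qquad\mathbb ES(t)^4\le15y^2,\qquad\mathbb ES(t)^6\le645y^3 .\tag{8}$$
Consequently $\mathbb E[V\mid m]\le C\lambda^{-4}\,\mathbb E_\star\min\{y,y^3\}$ for such $m$. By (2),
$$\mathbb E_B\mathbb E_\star\min\{y,y^3\}=\int_0^12s\;\mathbb E_B\mathbb E_\star\big[y\,\mathbf 1\{y>s\}\big]\,ds\le\frac{Cp^2}{\rho n^2}.$$
Markov's inequality now gives the stated probability for (7).

On that event, define
$$f_0=S\,\mathbf 1\{|S|\le\lambda/2\},\qquad u=\mathbb E_\star[(S-f_0)x],\qquad f_1=\langle M^{-1}u,x\rangle\,\mathbf 1\{\ell\le n\}.$$
Bessel's inequality gives $|u|^2\le V$. Therefore
$$\mathbb E_\star[f_1x]=u,\qquad|f_1|\le2\sqrt{nV}\le\lambda/2,\qquad\mathbb E_\star f_1^2=u^\top M^{-1}u\le2V .$$
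The function $f=f_0+f_1$ has the required properties, since $\mathbb E_\star(f-S)^2\le(1+\sqrt2)^2V$.

Finally, $(1+f)P_{\theta^\star}$ is a probability measure equivalent to $\mu$, with mean $\bar t$. A supporting hyperplane of $K$ through $\bar t$ would have to carry $\mu$. So $\bar t\in\operatorname{int}K$. ∎

On the event (7), let $g=\log(dP_{\hat\theta}/dP_{\theta^\star})$, an affine function of $t$. As in the theory of information projections [5], we use the fact that moments match:
$$\mathbb E_\star[e^gz]=\mathbb E_\star[(1+f)z]\qquad\text{for every affine function }z .\tag{9}$$
We also use the nonnegative functions $\psi(s)=e^s-1-s$ and $\phi(s)=se^s-e^s+1$.

#### 5.2.1 Proof of Theorem 4.1

Put $\kappa=\gamma/2$ and apply Lemma 5.3 with $\lambda=\kappa^2/9$. The excess loss is $\mathcal E=-\mathbb E_\star g$. Since $\mathbb E_\star e^g=1$, we have $\mathcal E=\mathbb E_\star\psi(g)$. Taking $z=g$ in (9) gives a second expression, $\mathcal E=\mathbb E_\star[fg-\phi(g)]$. Combining the two,
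$$(1-\kappa)\,\mathcal E=\mathbb E_\star[fg-\Omega(g)],\qquad\Omega=\phi+\kappa\psi .$$

We claim that $fg-\Omega(g)\le f^2/2$ pointwise.

- Suppose $g\ge-\kappa/3$. We have $\Omega(0)=\Omega'(0)=0$. For $s\ge-\kappa/3$,
$$\Omega''(s)=(1+\kappa+s)e^s\ge(1+2\kappa/3)(1-\kappa/3)\ge1 .$$
So $\Omega(g)\ge g^2/2$, and the claim follows.
- Suppose $g<-\kappa/3$. Convexity of $\psi$, with the bound $\psi(-s)\ge s^2/3$ on $[0,1]$, gives $\psi(g)\ge\kappa|g|/9$. So $\Omega(g)\ge\lambda|g|\ge fg$.

Since $f-S$ is orthogonal to $S$, we have $\mathbb E_\star f^2\le(\chi^2+\lambda^2)/n$. Thus
$$\mathcal E\le\frac{\chi^2+\lambda^2}{2n(1-\kappa)}\le\frac{(1+\gamma)\chi^2+\gamma}{2n}.\qquad∎$$

#### 5.2.2 Proof of Theorem 4.2

We first show that a step in the direction $\bar t$ does not inflate the far tail.

**Lemma 5.4.** *Let $n\ge8$. With probability at least $1-2pd\log n/(\rho n)$,*
$$\mathbb E_\star\big[e^S\mathbf 1\{S>8\}\big]\le2e^2/n^2 .$$

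*Proof.* Let $h=\log n\ge2$, and use Lemma 3.4 with $\varepsilon=h/d$. Parts (a) and (b), with $w(r)\ge\sinh r/(2r)$, give
$$\bar t^{\,\top}\nabla^2\Psi\,\bar t\ge\frac\varepsilon2\min_b\,(-b,\bar t)^\top A^{-1}(-b,\bar t).$$
By Cauchy–Schwarz, there is a number $b$ such that $|S-b|\le\beta r$ for every $t$, where $\beta^2=2\,\bar t^{\,\top}\nabla^2\Psi\,\bar t/\varepsilon$.

We have $\mathbb E[\beta^2\mid m]=2\tau/(\varepsilon n)$, and part (c) gives $\mathbb E_B\tau\le p/\rho$. So $\beta\le1/h$ with the stated probability.

By part (a), $\mathbb E_\star e^r\le2\zeta\le2n$, and hence $\mathbb E_\star r\le2h$. When $\beta\le1/h$, the identity $\mathbb E_\star S=0$ forces $|b|\le2$, so $S\le2+r/h$. On $\{S>8\}$ we then have $r>6h$ and
$$e^S\le e^{2+r/2}\le e^{2+r}n^{-3}.$$
Taking $\mathbb E_\star$ proves the lemma. ∎

Now fix $\lambda\in(0,1/2]$, to be chosen in terms of $\gamma$. We may assume $n\ge15/\lambda^2$, since otherwise the theorem is trivial for large $C_\gamma$. With $y=\ell/n$, inequality (2) and $\mathbb E_\star\ell=d$ give
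$$\mathbb E_B\mathbb E_\star\min\{y,y^2\}\le\int_0^1\min\Big\{\frac dn,\ \frac{Cp^2}{\rho n^2s}\Big\}\,ds\le\frac{Cp^2\log n}{\rho n^2}.$$
Combine this with (8), Markov's inequality, and Lemmas 5.3 and 5.4. Except with probability $Cp^2\log n/(\lambda^6\rho n)$, both (7) and the following bounds hold:
$$\mathbb E_\star\min\{S^2,S^4\}\le\lambda^2/n,\qquad\mathbb E_\star\big[e^S\mathbf 1\{S>8\}\big]\le\lambda^2/n .\tag{10}$$

Write the affine function $z=g-S$ as $\langle u,x\rangle$. The last $p$ coordinates of $u$ are $\hat\theta-\theta^\star-\bar t$, so it suffices to bound $|u|$.

Gibbs' inequality gives $\mathbb E_\star[(1+f)g]\le\mathbb E_\star[(1+f)\log(1+f)]$. Together with (9), this yields
$$\mathbb E_\star[e^S\phi(z)]=\mathbb E_\star\big[e^gz-e^g+e^S\big]\le\mathbb E_\star H,$$
where
$$H=(1+f)\big(\log(1+f)-S-1\big)+e^S=(1+f)\,\psi\big(S-\log(1+f)\big).$$
We bound $H$ pointwise, using $|f|\le1/2$.

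- If $|S|\le1$, the second expression gives $H\le C[(f-S)^2+f^4]\le C[(f-S)^2+S^4]$.
- If $|S|>1$ and $S\le8$, the first expression gives $H\le CS^2$.
- If $S>8$, the first expression gives $H\le e^S$.

By Lemma 5.3 and (10), $\mathbb E_\star H\le C\lambda^2/n$. Since $\phi(s)\ge\frac14\min\{s^2,1\}$ and $P_{\theta^\star}(S<-1)\le V$,
$$\mathbb E_\star\min\{z^2,1\}\le4e\,\mathbb E_\star H+V\le C\lambda^2/n .$$
On $\{\ell\le n\}$ we have $z^2\le n|u|^2$. Hence
$$\mathbb E_\star\min\{z^2,1\}\ge\frac{u^\top Mu}{\max\{1,n|u|^2\}}\ge\frac12\min\Big\{|u|^2,\frac1n\Big\}.$$
Together these give $\min\{n|u|^2,1\}\le C\lambda^2$. Choosing $\lambda$ with $C\lambda^2<\gamma^2$ gives $|u|\le\gamma/\sqrt n$. ∎

#### 5.2.3 Proof of Corollary 4.3

In both cases, (1) shows that $\alpha^{\star2}/n\to0$ in probability.

For the first claim, expand $\chi^2=\frac1n\sum_{i,j}\langle t^{(i)},t^{(j)}\rangle$. The diagonal and off-diagonal sums are uncorrelated, so
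$$\mathrm{Var}(\chi^2\mid m)\le2p+\frac{\mathbb E_\star|t|^4}{n}\le2p+\frac{12p^2\alpha^{\star2}}{n}.$$
Thus $\chi^2/p\to1$ in probability. Apply Theorem 4.1 for each fixed $\gamma$.

For the second claim, Theorem 4.2 shows that the statistic equals $n^{-1/2}\sum_iz_i+o_P(1)$. Given $m$, the $z_i$ are independent copies of a standardized $z$ with
$$\mathbb E_\star|z|^3\le(\mathbb E_\star z^4)^{1/2}\le\sqrt{12}\,\alpha^\star .$$
By the Berry–Esseen theorem, the conditional law of $n^{-1/2}\sum_iz_i$ is within $C\alpha^\star/\sqrt n$ of $N(0,1)$ in Kolmogorov distance. ∎

#### 5.2.4 Proof of Theorem 4.4

We return to the original coordinates. For $0<\omega\le1/(8n)$, let $\mu$ give mass $1$ to the origin and mass $\omega$ to each of $\pm e_1,\dots,\pm e_p$. The mean space is the unit $L_1$ ball for every $\omega$, and
$$P_\theta(\pm e_i)=\omega e^{\pm\theta_i}/Z(\theta),\qquad Z(\theta)\ge1 .$$
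Under $P_{\theta^\star}$, the smaller of these two probabilities is at most $\omega$, and they differ by $|m_i|$. Reversing the sign of $m_i$ exchanges them and leaves all other probabilities unchanged.

Let $j$ minimize $|m_j|$. The vector of absolute values of $m$ has the law used in (4), so
$$\pi:=\Pr\big(|m_j|\le\tfrac1{4n}\big)\ge1-e^{-p^2/(4\rho n)} .$$
Choose $s_0>0$, independently of $\omega$, such that $s_0\le|m_j|\le1/(4n)$ with probability at least $\pi/2$. For such $m$, the two points $\pm e_j$ have total probability at most $1/(2n)$. The sample therefore misses both with probability at least $1/2$.

Condition on the absolute values of $m$, on its other signs, and on such a sample. The sign of $m_j$ is still uniform, so $\tilde\theta_jm_j\le0$ with conditional probability at least $1/2$.

In that case the point $\operatorname{sign}(m_j)e_j$ has probability at least $s_0$ under $P_{\theta^\star}$ and at most $\omega$ under $P_{\tilde\theta}$. Data processing, applied to the indicator of this point, gives
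$$\mathcal L(\tilde\theta)-\mathcal L(\theta^\star)\ge s_0\log(1/\omega)-\log2 .$$
For small enough $\omega$ this exceeds $R$, and the event has probability at least $\pi/8$. ∎
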